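\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Linear Finite-Field Deterministic Networks With Many Correlated
Gaussian Sources and One Destination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the cut-set theorem for linear finite-field deterministic networks
with many sources and one destination to lossy transmission. Each of the $N$
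nodes has an independent message and one component of a memoryless,
nonsingular Gaussian vector source. Explicit cut-set inequalities determine
the achievable region with no loss in the message rates and within a factor
$64\kappa N^2$ in each mean-square distortion. Here $\kappa$ measures how much
better a set of sensors can predict another sensor than its best member can.
The inner bound uses quantization and binning. For fixed $N$, this scheme has
a bounded distortion penalty over all such networks if and only if $\kappa$ is
bounded. For tree-structured sources $\kappa\le N$, and a side link of $1.3$
bits per sensor removes the penalty for every $N$. For real full-duplex
Gaussian networks, the rates are determined within $0.63(N+1)$ bits and the
distortions within a factor $\kappa 2^{O(N)}$.
\end{abstract}

\section{Introduction}

In a wireless sensor network, many nodes sample a physical field and report to
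one collector, forwarding each other's signals on the way \cite{BS}. Two
features make this problem difficult. The medium is shared, so that a
transmission reaches several receivers and adds to other transmissions.
Moreover, the measurements are correlated real numbers, which can be
reproduced only approximately.

The linear finite-field deterministic model \cite{ADT} isolates the first
feature. For this model, Butt, Caire and M\"uller \cite[Theorem 1]{BCM} showed
that independent messages can be delivered to one destination exactly when
their rates satisfy the cut-set inequalities. They also treated sources made
of common bits. Later work covers arbitrary topologies and Gaussian networks
within a constant gap \cite{NNC}, arbitrary discrete memoryless correlated
sources \cite{YA}, and the strong converse \cite{FT}. All these results
concern discrete data that are recovered exactly. The authors of \cite{BCM}
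conjectured that quantization and binning come within a fixed gap of the
optimum for Gaussian sources and channels, at least under suitable correlation
models. They also suggested that common bits could stand in for real sources
at a bounded cost in distortion.

Most of what is known about the lossy problem concerns orthogonal links. Exact
regions are available for two encoders \cite{WTV}, for the CEO problem
\cite{Oohama}, and for reproducing one variable of a Gaussian tree
\cite{TVW}. The closest earlier result is due to Maddah-Ali and Tse
\cite{MT1}, who used a binary expansion model to obtain a constant gap for
three tree-structured sources. For general covariances, structured codes can
beat quantization and binning \cite{KP}, even by an unbounded amount
\cite{MT2}. The network separation theorems of \cite{TCDS} assume either
orthogonal links or independent sources.

We consider any number of nodes, each with both a message and a Gaussian
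measurement. Theorem \ref{main} attaches a common-bits model to every
nonsingular covariance matrix. It shows that the resulting cut-set
inequalities are necessary and sufficient, up to a factor $64\kappa N^2$ in
the distortions, where $\kappa$ is the source parameter in (\ref{kappa}). The
inequalities have no additive slack, and they reduce to
\cite[Theorem 1]{BCM} when no measurement is requested. Theorem \ref{nec}
shows that some dependence on $\kappa$ is unavoidable. For fixed $N$, the two
theorems identify exactly the Gaussian correlation models for which separation
has a bounded penalty on these networks. Theorem \ref{tree} gives a gap per
sensor that is independent of $N$ for tree-structured sources. Theorem
\ref{gauss} proves the conjecture of \cite{BCM} for Gaussian channels and all
sources with bounded $\kappa$. To our knowledge these statements are new.

Several ingredients are borrowed. Matching a supermodular source function to a
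submodular cut function goes back to Han \cite{Han}. The test channel in
Theorem \ref{tree} is that of Zamir's rate-loss bound \cite{Zamir}.
Boundedness of $\kappa$ is a finite, scale-free form of strong local
nondeterminism \cite{Pitt}. We use the capacity theorem of \cite{BCM} as a
building block. We do not determine the distortion region exactly.

\section{Review of the model and of known tools}

The network has sensors $1,\ldots,N$, with $N\ge2$, and a destination $d$ that
only listens. Node $j$ receives
\[
\yv_j=\sum_{i\ne j}\mathbf S_{i,j}\xv_i ,
\]
where $\xv_i,\yv_j\in\mathbb F_2^q$ and the matrices
$\mathbf S_{i,j}\in\mathbb F_2^{q\times q}$ are arbitrary. Cycles are allowed.
In the \emph{down-shift} model of \cite{ADT,BCM}, link $(i,j)$ passes the top
$n_{i,j}$ bits of $\xv_i$.

For $\Sc\subseteq\{1,\ldots,N\}$, let $\Sc^c$ be the set of remaining nodes,
including $d$, and let $\bar\Sc=\Sc^c\setminus\{d\}$. Put
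\[
C(\Sc)=\operatorname{rank}\{\mathbf G_{\Sc,\Sc^c}\},
\]
where $\mathbf G_{\Sc,\Sc^c}$ maps the inputs of $\Sc$ to the outputs of
$\Sc^c$. For a vector $\rv$ we write $r(\Sc)=\sum_{i\in\Sc}r_i$. Logarithms
are binary. We use three known facts.

\emph{F1) Independent messages} (\cite[Theorem 1]{BCM}, and \cite{NNC} for
networks with cycles). The capacity region is the set of $\Rm\ge0$ such that
$R(\Sc)\le C(\Sc)$ for all $\Sc$. Also, for independent inputs the cut function
$I(\xv_\Sc;\yv_{\Sc^c}|\xv_{\bar\Sc})$ is submodular \cite{PE}. In particular,
$C$ is submodular.

\emph{F2) Berger--Tung inner bound} \cite{Tung,Oohama}. Let
$(U_1,\ldots,U_N)$ be a memoryless Gaussian source. Let
$Q_i=\sqrt{\lambda_i}\,U_i+Z_i$, with $\lambda_i\ge0$ and independent standard
Gaussian $Z_i$. If
\begin{equation}\label{bt}
r(\Sc)\ge I(U_\Sc;Q_\Sc|Q_{\bar\Sc})\qquad\forall\,\Sc ,
\end{equation}
then separate encoders of rates $r_i$ asymptotically achieve the distortions
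$\Var(U_i|Q_1,\ldots,Q_N)$. The right side of (\ref{bt}) is supermodular. For
any ordering of the sensors, (\ref{bt}) is satisfied by
$r_i=I(U_i;Q_i|Q_j:j\text{ precedes }i)$.

\emph{F3) Submodular functions} \cite{Schrijver}. Let $p$ be supermodular and
$f$ submodular, both zero on the empty set. If $p\le f$, then some vector
$\mathbf s$ satisfies $p(\Sc)\le s(\Sc)\le f(\Sc)$ for all $\Sc$ (Frank). Every
$\rv$ with $r(\Sc)\ge p(\Sc)$ for all $\Sc$ dominates a convex combination of
\emph{greedy vectors} (Edmonds). The greedy vector of an ordering has entries
$p(\Bc_i\cup\{i\})-p(\Bc_i)$, where $\Bc_i$ is the set of sensors that follow
$i$.

\section{Main result}

Sensor $i$ has a uniform message $W_i$ and observes $T$ samples $U_i^T$. The
messages are independent of each other and of the samples. The vector
$(U_1,\ldots,U_N)$ is i.i.d.\ in time, zero-mean Gaussian and nonsingular.
Without loss of generality it has unit variances, and we denote its
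correlations by $\rho_{i,j}$.

A code uses the network $T$ times. The input $\xv_i[t]$ is a function of
$W_i$, $U_i^T$ and $\yv_i[1],\ldots,\yv_i[t-1]$. The destination decodes the
messages and forms estimates $\widehat U_i^T$. The pair $(\Rm,\Dm)$ is
\emph{achievable} if, along a sequence of codes with $T\to\infty$, the message
rates tend to $R_i$, the error probability vanishes, and
$\limsup\frac1T\mathbb E\|U_i^T-\widehat U_i^T\|^2\le D_i$ for all $i$.

In a \emph{separated scheme}, sensor $i$ maps $U_i^T$ to an index $M_i$ of rate
$r_i+o(1)$, where $\Rm+\rv$ lies in the capacity region. The network carries
messages and indices as plain data, and the estimates are computed from the
indices. We speak of \emph{quantization and binning} when the source code is a
time-sharing of codes from F2.

The concatenation is justified in the usual way. Independent uniform offsets
make the indices independent and uniform, and good offsets can then be fixed.
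Clipping the estimates at a large constant makes decoding errors negligible in
mean square. Boundary points are reached by leaving a vanishing fraction of
the data unsent.

We now describe the source by two objects. The first is
\begin{equation}\label{kappa}
\kappa=\max_{i,\,\Ac}\;
\frac{\min_{j\in\Ac}\Var(U_i|U_j)}{\Var(U_i|U_\Ac)}\;\ge1 ,
\end{equation}
where $\Ac$ ranges over the nonempty sets of sensors that do not contain $i$.
It does not change when the components are rescaled.

The second is a common-bits model. Let
$\sigma_{i,j}=(1-\rho_{i,j}^2)^{1/2}$, so that
$\sigma_{i,j}^2=\Var(U_i|U_j)$. For $k=1,2,\ldots$, join $i$ and $j$ when
$\sigma_{i,j}\le2^{-k}$, and call the connected components the \emph{clusters
of level $k$}. Each level refines the previous one.

Let $\bv=(b_1,\ldots,b_N)$ be nonnegative integers, the numbers of bits of
resolution requested for the measurements. A \emph{wanted bit} is a pair
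$(k,\Kc)$, where $\Kc$ is a cluster of level $k$ and
$k\le\max_{i\in\Kc}b_i$. Define
\[
\psi_\bv(\Sc)=\#\{\text{wanted bits }(k,\Kc):\ \Kc\subseteq\Sc\}.
\]
This function is nondecreasing and supermodular, since each indicator
$1\{\Kc\subseteq\Sc\}$ is. If $(k,\Kc)$ is viewed as a fair bit seen by all
sensors in $\Kc$, then $\psi_\bv(\Sc)$ is the conditional entropy that appears
in \cite[Theorem 2]{BCM}. For example, let $N=2$,
$2^{-m-1}<\sigma_{1,2}\le2^{-m}$ and $b_1=b_2=b\ge m$. Then $\psi_\bv$ equals
$b-m$ on each single sensor and $2b-m$ on the pair.

\begin{thm}\label{main}
For a linear finite-field deterministic network and a Gaussian source as
above, consider the conditions
\begin{equation}\label{cut}
\sum_{i\in\Sc}R_i+\psi_\bv(\Sc)\le
\operatorname{rank}\{\mathbf G_{\Sc,\Sc^c}\}
\end{equation}
for all $\Sc\subseteq\{1,\ldots,N\}$.

(a) If $(\Rm,\Dm)$ is achievable and $D_i\le4^{-b_i}/(4\kappa)$ whenever
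$b_i\ge1$, then (\ref{cut}) holds.

(b) If (\ref{cut}) holds, then quantization and binning achieve the rates
$\Rm$ and the distortions $4N^2\,4^{-b_i}$.

Consequently, if any code achieves $(\Rm,\Dm)$, then quantization and binning
achieve $(\Rm,64\kappa N^2\Dm)$ on the same network.
\end{thm}

The converse starts from the following form of the cut-set bound.

\begin{lem}\label{outer}
Let $(\Rm,\Dm)$ be achievable and order $\Sc$ arbitrarily. For $i\in\Sc$, let
$\Ac_i$ consist of $\bar\Sc$ and the predecessors of $i$ in $\Sc$. Then
\begin{equation}\label{lem}
R(\Sc)+\sum_{i\in\Sc}\frac12\log^+\frac{\Var(U_i|U_{\Ac_i})}{D_i}\le C(\Sc).
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $Y$ collect all signals received in $\Sc^c$, and let
$\Omega=(W_{\bar\Sc},U_{\bar\Sc}^T)$. The inputs of $\bar\Sc$ are determined by
$\Omega$ and the past of $Y$. Hence
\begin{align*}
I(U_\Sc^T,W_\Sc;Y|\Omega)
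&\le\sum_{t=1}^TI(\xv_\Sc[t];\yv_{\Sc^c}[t]\,|\,\xv_{\bar\Sc}[t])\\
&\le T\,C(\Sc).
\end{align*}
By the chain rule, the left side equals
\[
\sum_{i\in\Sc}I(U_i^T;Y|W_{\bar\Sc},U_{\Ac_i}^T)
+I(W_\Sc;Y|\Omega,U_\Sc^T).
\]
The last term is at least $TR(\Sc)-o(T)$ by Fano's inequality. The $i$th term
of the sum is nonnegative. It is also at least
\[
h(U_i^T|U_{\Ac_i}^T)-h(U_i^T-\widehat U_i^T)
\ge\frac T2\log\frac{\Var(U_i|U_{\Ac_i})}{D_i+o(1)} .
\]
Dividing by $T$ and taking limits gives (\ref{lem}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
For the converse, fix $\Sc$ and order it by decreasing $b_i$. Put
$\tau_i=\min_{j\in\Ac_i}\sigma_{i,j}$, with $\tau_i=1$ if $\Ac_i$ is empty. By
(\ref{kappa}), $\tau_i^2\le\kappa\Var(U_i|U_{\Ac_i})$.

Charge each wanted bit $(k,\Kc)$ with $\Kc\subseteq\Sc$ to the first sensor $i$
of $\Kc$. The choice of ordering gives $k\le b_i$. No sensor of $\Ac_i$ lies in
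$\Kc$, so $\tau_i>2^{-k}$. A sensor is charged at most once per level. Thus
nothing is charged to $i$ if $b_i=0$, and otherwise the charge is at most
\[
(b_i+1+\log\tau_i)^+\le\frac12\log^+\frac{\Var(U_i|U_{\Ac_i})}{D_i}.
\]
Summing over $i\in\Sc$ and applying Lemma \ref{outer} proves (a).

For the direct part, apply F3 to $p(\Sc)=R(\Sc)+\psi_\bv(\Sc)$ and $f=C$. The
resulting vector $\mathbf s$ is nonnegative, so it lies in the capacity region
by F1. The vector $\rv=\mathbf s-\Rm$ satisfies
\begin{equation}\label{rates}
r(\Sc)\ge\psi_\bv(\Sc)\qquad\forall\,\Sc .
\end{equation}
We show that any source coding rates satisfying (\ref{rates}) achieve the
distortions $4N^24^{-b_i}$. By F3 and time-sharing, we may assume that $\rv$
is the greedy vector of some ordering. Call the first sensor of a cluster its
\emph{leader}. Then $r_j$ is the number of wanted bits whose cluster is led by
$j$.

Reveal the variables $Q_j$ of F2 in this order, choosing each $\lambda_j$ so
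that
\[
\tfrac12\log\bigl(1+\lambda_j\Var(U_j|Q_l:l\text{ precedes }j)\bigr)=r_j .
\]
By F2, these choices satisfy (\ref{bt}). At any stage, let $e_i$ be the
conditional standard deviation of $U_i$ given the variables revealed so far.
Initially $e_i=1$, and $e_i$ never increases. Revealing $Q_j$ multiplies $e_j$
by exactly $2^{-r_j}$. Since $U_i-\rho_{i,j}U_j$ has variance
$\sigma_{i,j}^2$, at every stage
\begin{equation}\label{lip}
e_i\le e_j+\sigma_{i,j}.
\end{equation}

Fix a minimum spanning tree on the sensors for the edge lengths
$\sigma_{i,j}$. Let $L_k$ be the total length of its edges of length at most
$2^{-k}$. Two sensors in the same cluster of level $k$ are joined in the tree
by a path of such edges. By (\ref{lip}), their errors differ by at most $L_k$.
Define
\[
c_1=1,\qquad c_{k+1}=c_k+2^kL_k .
\]
An edge of length $\sigma$ contributes $\sum_{k:\,2^k\sigma\le1}2^k\sigma\le2$
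to these increments. Therefore $c_k\le2N-1$ for all $k$.

We claim that, for each wanted bit $(k,\Kc)$, once the leader $j$ of $\Kc$ has
had its turn,
\begin{equation}\label{claim}
e_i\le c_{k+1}2^{-k}\qquad\forall\,i\in\Kc .
\end{equation}
We use induction on $k$. Let $l\le k$ be the smallest level at which $j$ leads
its cluster. The clusters of $j$ at levels $1,\ldots,k$ all give wanted bits,
and $j$ leads those at levels $l,\ldots,k$. Hence $r_j\ge k-l+1$.

Just before the turn of $j$ we have $e_j\le c_l2^{-(l-1)}$. For $l=1$ this is
trivial. For $l>1$ it follows from (\ref{claim}) for the cluster of $j$ at
level $l-1$, whose leader precedes $j$. After the turn of $j$, therefore,
$e_j\le c_l2^{-k}\le c_k2^{-k}$. Every $i\in\Kc$ then has
$e_i\le c_k2^{-k}+L_k$, which is (\ref{claim}).

If $b_i\ge1$, apply (\ref{claim}) to the cluster of $i$ at level $b_i$. It
shows that the final error satisfies $e_i\le2N\,2^{-b_i}$. This bound is
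trivial for $b_i=0$, and (b) follows.

For the last assertion, take
\begin{equation}\label{bchoice}
b_i=\max\Bigl\{0,\Bigl\lfloor\frac12\log\frac1{4\kappa D_i}\Bigr\rfloor\Bigr\}.
\end{equation}
Then (a) applies and $4^{-b_i}\le16\kappa D_i$, so (b) gives the factor
$64\kappa N^2$.
\end{IEEEproof}

When $\kappa$ is large, a loss is incurred by every separated scheme,
including those that use structured source codes.

\begin{thm}\label{nec}
For every nonsingular Gaussian source with $\kappa>1$, there are an acyclic
down-shift network, an achievable pair $(\mathbf 0,\Dm)$ and a sensor $i$ such
that every separated scheme reproduces $U_i$ with distortion at least
$\kappa^{1/(N-1)}D_i/12$.
\end{thm}

\begin{IEEEproof}
Let $(i,\Ac)$ attain the maximum in (\ref{kappa}). Put $m=|\Ac|$,
$w=\Var(U_i|U_\Ac)$ and
\[
v=\kappa w=\min_{j\in\Ac}\sigma_{i,j}^2\le1,\qquad
n=\lceil\tfrac12\log(1/w)\rceil .
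\]
Choose $j_0\in\Ac$. Connect $j_0$ to $d$ by a link of $n$ bits, and connect
the other sensors of $\Ac$ to $j_0$ by links of $q$ bits. There are no other
links.

For large $q$, the other sensors of $\Ac$ can take turns to send fine
quantizations to $j_0$. Node $j_0$ then knows $\mathbb E[U_i|U_\Ac]$ with
arbitrarily small mean-square error. Block by block, it forwards the index of
the nearest codeword in a Gaussian rate-distortion code of rate $n$. The
distortion for $U_i$ approaches $w+(1-w)4^{-n}<2w$. Thus $D_i=2w$, with
$D_j=1$ for $j\ne i$, is achievable for some $q$.

Now consider a separated scheme with distortion $D'$ for $U_i$, and let $M$
collect its indices. We omit terms that vanish after division by $T$. By F1,
$H(M)\le Tn$, and the indices of sensors outside $\Ac$ have rate zero. Put
\[
\alpha=\tfrac1TI(U_i^T;M),\qquad\beta=\tfrac1TH(M|U_i^T).
\]
Then $4^\alpha\ge1/D'$ and $\alpha+\beta\le n$.

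Let $V$ be $U_i$ plus independent Gaussian noise of variance $v/m$. For
$j\in\Ac$,
\begin{align*}
I(U_j;U_i|V)&=\frac12\log\Bigl(1+
\frac{\rho_{i,j}^2\Var(U_i|V)}{\sigma_{i,j}^2}\Bigr)\\
&\le\tfrac12\log(1+1/m).
\end{align*}
Since $M_j$ is a function of $U_j^T$, it follows that
\begin{align*}
H(M_j|V^T)&=H(M_j|U_i^T)+I(M_j;U_i^T|V^T)\\
&\le T\beta+\tfrac T2\log(1+1/m).
\end{align*}
Summing over $j\in\Ac$ bounds $H(M|V^T)$. Therefore
\begin{align*}
\alpha&\le I(U_i;V)+\tfrac1T\bigl[H(M|V^T)-H(M|U_i^T)\bigr]\\
&\le\tfrac12\log\frac{m+1}{v}+(m-1)\beta+\tfrac12\log e .
\end{align*}
Substituting $\beta\le n-\alpha$, $v=\kappa w$ and $4^n\le4/w$ gives
\[
4^{m\alpha}\le\frac{e(m+1)}{4\kappa}\Bigl(\frac4w\Bigr)^m
\le\frac1\kappa\Bigl(\frac6w\Bigr)^m ,
\]
where we used $e(m+1)/4\le(3/2)^m$. Hence $D'\ge\kappa^{1/m}w/6$. The theorem
follows because $m\le N-1$ and $D_i=2w$.
\end{IEEEproof}

Fix $N$ and a family of nonsingular Gaussian sources. By Theorems \ref{main}
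and \ref{nec}, quantization and binning lose a bounded factor in distortion,
uniformly over the family and over all linear finite-field networks, if and
only if $\kappa$ is bounded on the family.

\section{A specific example: tree-structured sources}

Call a source \emph{diagonally dominant} if, after its components are
multiplied by suitable nonzero constants, its inverse covariance $\Pm$
satisfies $P_{ii}\ge\sum_{j\ne i}|P_{ij}|$ for all $i$. Schur complements
preserve this inequality, so every subvector satisfies it with the same
scaling.

The class contains every source with $P_{ij}\le0$ for $i\ne j$. Indeed,
$\mathbf u=\Pm^{-1}\mathbf 1$ is then positive, and
$\operatorname{diag}(\mathbf u)\Pm\operatorname{diag}(\mathbf u)$ has positive
row sums. Any Gauss--Markov tree takes this form after sign changes. Hence the
class contains all nonsingular Gaussian trees, with or without hidden nodes.
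It is closely related to the walk-summable models of \cite{MJW}.

\begin{thm}\label{tree}
A diagonally dominant Gaussian source has $\kappa\le N$. Moreover, if
$(\Rm,\Dm)$ is achievable for such a source on a linear finite-field
deterministic network, then quantization and binning achieve the same pair
$(\Rm,\Dm)$ once each sensor is given a private link to $d$ of $1.3$ bits per
channel use.
\end{thm}

\begin{IEEEproof}
We use the scaling in which dominance holds, which does not affect Lemma
\ref{outer}. Fix $i$ and a set $\Ac$ not containing $i$. Let $\Pm$ now denote
the inverse covariance of $U_{\Ac\cup\{i\}}$, and put
\[
w=\Var(U_i|U_\Ac)=1/P_{ii},\qquad\gamma_j=|P_{ij}|\quad(j\in\Ac).
\]
Also put $\gamma_0=P_{ii}-\sum_{j\in\Ac}\gamma_j\ge0$.

By dominance, the quadratic form of $\Pm$ is a sum of nonnegative terms. These
include $\gamma_0u_i^2$ and, with suitable signs,
$\gamma_j(u_i\pm u_j)^2$. Since $\Pm\succeq\gamma\mathbf a\mathbf a^{\mathsf T}$
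implies $\mathbf a^{\mathsf T}\Pm^{-1}\mathbf a\le1/\gamma$, we obtain
\begin{equation}\label{edge}
\Var(U_i)\le1/\gamma_0,\qquad\Var(U_i\pm U_j)\le1/\gamma_j .
\end{equation}
The numbers $\gamma_0$ and $\gamma_j$, at most $N$ in all, sum to $1/w$. One of
them is therefore at least $1/(Nw)$. For nonempty $\Ac$, (\ref{edge}) then
gives $\Var(U_i|U_j)\le Nw$ for some $j\in\Ac$. Hence $\kappa\le N$.

Next take codes achieving $(\Rm,\Dm)$ and replace their estimates by
conditional expectations. Along a subsequence, the distortions converge to
limits $\delta_i\le D_i$. Lemma \ref{outer} holds with $\delta_i$ in place of
$D_i$, and in particular $\delta_i>0$. Linearity of conditional expectation and
(\ref{edge}) give
$\sqrt{\delta_j}\le\sqrt{\delta_i}+\gamma_j^{-1/2}$, so that
\[
\gamma_j^2\delta_j\le2\gamma_j^2\delta_i+2\gamma_j .
\]

Choose $\lambda_j=1/\delta_j$ in F2 for every sensor. In the predictor
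$\mathbb E[U_i|U_\Ac]=-w\sum_{j\in\Ac}P_{ij}U_j$, replace $U_j$ by
$\sqrt{\delta_j}\,Q_j$. Using $w\sum_{j\in\Ac}\gamma_j\le1$, we find
\[
\Var(U_i|Q_\Ac)\le w+w^2\sum_{j\in\Ac}\gamma_j^2\delta_j\le3w+2\delta_i .
\]
It follows that
\begin{align*}
I(U_i;Q_i|Q_\Ac)&\le\tfrac12\log(3+3w/\delta_i)\\
&\le\tfrac12\log6+\tfrac12\log^+(w/\delta_i).
\end{align*}
Take $\Ac=\Ac_i$ as in Lemma \ref{outer} and sum over $i\in\Sc$. Since
$\frac12\log6<1.3$, the chain rule and (\ref{lem}) yield
\[
R(\Sc)+I(U_\Sc;Q_\Sc|Q_{\bar\Sc})\le C(\Sc)+1.3\,|\Sc| .
\]
The right side is the cut function of the network with the private links. Over
groups of ten channel uses, this is again a linear finite-field network. By F1
and F3, there are rates $\rv$ satisfying (\ref{bt}) with $\Rm+\rv$ in its
capacity region. Finally, $\Var(U_i|Q_1,\ldots,Q_N)\le\delta_i\le D_i$.
\end{IEEEproof}

The same proof applies to orthogonal links of any rates, with $C(\Sc)$ equal
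to the total rate of the links of $\Sc$. For diagonally dominant sources, the
Berger--Tung region is thus within $1.3$ bits per encoder of the whole
rate-distortion region, for any number of encoders.

Without the private links, the penalty for trees is at most $64N^3$, and it
must grow with $N$. To see this, let $U_1$ be standard Gaussian, and let each
other sensor observe $U_1$ plus independent unit-variance Gaussian noise. Use
the network in the proof of Theorem \ref{nec} with $i=1$ and
$\Ac=\{2,\ldots,N\}$. Then $w=1/N$, and distortion $2/N$ is achievable. For a
separated scheme with distortion $D'$, the CEO converse \cite{Oohama} gives
numbers $t_j\ge0$ with $\sum_jt_j\le n$ and
\[
1/D'\le1+\sum_j(1-4^{-t_j})\le1+n\ln4\le\ln N+2.5 .
\]
The penalty is therefore at least $N/(2\ln N+5)$. In bits of resolution, the
worst-case loss for trees is $\Theta(\log N)$.

Theorem \ref{main} also applies to fields with no tree structure. Let $B$ be a
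fractional Brownian field on a Euclidean space, with $B(0)=0$ and
$\mathbb E(B(s)-B(t))^2=|s-t|^{2H}$, where $0<H<1$. Pitt \cite{Pitt} proved
that
\[
\Var\bigl(B(t)\,|\,B(s):|s-t|\ge a\bigr)\ge c\,a^{2H},\quad0<a\le|t|,
\]
where $c>0$ depends only on $H$ and the dimension. Place the sensors at
distinct nonzero points, and let $a$ be the distance from sensor $i$ to the
nearest of the origin and the sensors of $\Ac$. The numerator in
(\ref{kappa}) is at most $a^{2H}$. Hence $\kappa\le1/c$ for every number and
placement of sensors.

\section{Transmissibility over Gaussian networks}

We now let node $j$ receive $y_j=\sum_{i\ne j}h_{i,j}x_i+z_j$. The gains are
real and fixed, the nodes are full-duplex, the noises are independent and
standard Gaussian, and each transmitted block has power at most one. Let
$\Hm_{\Ac,\Bc}$ be the gain matrix from the inputs of $\Ac$ to the outputs of
$\Bc$, and define
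\begin{align*}
g(\Ac,\Bc)&=\tfrac12\log\det\bigl(\mathbf I+
\tfrac13\Hm_{\Ac,\Bc}\Hm_{\Ac,\Bc}^{\mathsf T}\bigr),\\
f(\Sc)&=g(\Sc,\Sc^c)-0.293\,|\Sc| .
\end{align*}
The function $f$ is submodular by F1.

Noisy network coding \cite{NNC}, with Gaussian inputs and quantization noise
of variance $2$, achieves all rates $\mathbf s\ge0$ such that
$s(\Sc)<g(\Sc,\Sc^c)-\frac{|\Sc|}2\log\frac32$ for every nonempty $\Sc$. Since
$\frac12\log\frac32<0.293$, it is enough that $s(\Sc)\le f(\Sc)$ for all
$\Sc$. The constant $0.63$ below is the one found in \cite{NNC} for
independent messages.

\begin{thm}\label{gauss}
Let $\Delta=0.63(N+1)$. If $(\Rm,\Dm)$ is achievable for a nonsingular Gaussian
source over such a network, then quantization and binning, followed by noisy
network coding, achieve the rates $(R_i-\Delta)^+$ and the distortions
$256\,\kappa N^24^\Delta D_i$ on the same network.
\end{thm}

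\begin{IEEEproof}
Write $\Hm=\Hm_{\Sc,\Sc^c}$. Lemma \ref{outer} and Theorem \ref{main}(a) hold,
with the same proofs, when the rank is replaced by
\[
C(\Sc)=\max_{\mathbf K\succeq0,\ \operatorname{tr}\mathbf K\le|\Sc|}
\tfrac12\log\det(\mathbf I+\Hm\mathbf K\Hm^{\mathsf T}).
\]
Let $\mu_l$ be the nonzero eigenvalues of $\Hm^{\mathsf T}\Hm$, of which there
are at most $N+1-|\Sc|$. By Hadamard's inequality, the determinant is at most
$\prod_l(1+\mu_l\pi_l)$ for some $\pi_l\ge0$ with $\sum_l\pi_l\le|\Sc|$. Also,
\[
\frac12\log\frac{1+\mu\pi}{1+\mu/3}\le\frac12\log\max\{1,3\pi\}
\le0.63+0.337\pi .
\]
Summing over $l$ gives $C(\Sc)\le f(\Sc)+\Delta$. With $\bv$ as in
(\ref{bchoice}), we conclude that
\begin{equation}\label{gcut}
R(\Sc)+\psi_\bv(\Sc)\le f(\Sc)+\Delta\qquad\forall\,\Sc .
\end{equation}

Put $R_i'=(R_i-\Delta)^+$, $b_i'=(b_i-\lceil\Delta\rceil)^+$ and
$p(\Sc)=R'(\Sc)+\psi_{\bv'}(\Sc)$. We claim that
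\begin{equation}\label{pos}
p(\Sc)>0\quad\Longrightarrow\quad p(\Sc)\le f(\Sc).
\end{equation}
If $R'(\Sc)>0$, then $R'(\Sc)\le R(\Sc)-\Delta$ and (\ref{gcut}) applies.
Otherwise, some bit $(k,\Kc)$ with $\Kc\subseteq\Sc$ is wanted under $\bv'$.
Let $i\in\Kc$ have the largest $b_i$. Its clusters at levels
$b_i'+1,\ldots,b_i$ lie in $\Kc$. They give $\lceil\Delta\rceil$ bits that are
wanted under $\bv$ but not under $\bv'$. Hence
$\psi_{\bv'}(\Sc)\le\psi_\bv(\Sc)-\Delta$, and (\ref{pos}) follows again from
(\ref{gcut}).

It remains to deal with cuts on which $f$ is negative. Let $\Zc$ minimize
$f-p$, taking $\Zc=\emptyset$ if the minimum is zero. By (\ref{pos}),
$p(\Zc)=0$. Minimality gives
\[
p(\Sc\cup\Zc)\le f(\Sc\cup\Zc)-f(\Zc)\qquad\forall\,\Sc\subseteq\bar\Zc .
\]
By F3, there is a vector $\mathbf s$ on $\bar\Zc$ such that $s(\Sc)$ lies
between the two sides. Extend it by zero on $\Zc$. Since $p$ is nondecreasing,
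$s(\Sc)\ge p(\Sc)\ge0$ for all sets of sensors $\Sc$.

Switch off the nodes in $\Zc$. For $\Sc\subseteq\bar\Zc$ and
$\Bc=(\Sc\cup\Zc)^c$ we have
\begin{align*}
g(\Sc\cup\Zc,\Bc)&\le g(\Sc,\Bc)+g(\Zc,\Bc)\\
&\le g(\Sc,\Bc)+g(\Zc,\Zc^c).
\end{align*}
Thus $s(\Sc)\le g(\Sc,\Bc)-0.293\,|\Sc|$, and noisy network coding achieves
$\mathbf s$ in the remaining network.

The rates $\rv=\mathbf s-\Rm'$ satisfy (\ref{rates}) for $\bv'$. By the proof
of Theorem \ref{main}(b), they achieve the distortions
$4N^24^{-b_i'}\le256\,\kappa N^24^\Delta D_i$.
\end{IEEEproof}

\section{Conclusions}

The cut-set theorem for linear finite-field deterministic networks with one
destination extends to correlated Gaussian measurements. The message rates
remain exact, and the distortions are determined within a factor
$64\kappa N^2$. For a fixed number of sensors, bounded $\kappa$ is both
necessary and sufficient for quantization and binning to have a bounded
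penalty on all such networks. Sources with bounded $\kappa$, among them trees
and fractional Brownian fields, also admit a gap on Gaussian networks that is
independent of the channel gains.

We have not found the best exponents of $\kappa$ and $N$. When $\kappa$ is
large, Theorem \ref{nec} shows that delivering separately compressed
measurements is not enough, and a fixed-gap description of the distortion
region in that case remains open.

\end{document}
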